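# Detecting a Target from Multiple Looks When the Noise Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Jin's multiple-looks model, each of $m$ frames of $n$ pixels contains one faint target at a random position. With known noise, the model behaves like an i.i.d. sparse mixture. We ask what happens when the noise is i.i.d. but its law is completely unknown. The mixture is then just another kind of noise. The target can still be found, because it appears *exactly once* in each frame.

For every $n\ge2$ and every specified alternative, we show that the number of frames needed is, up to universal constants, the square of the number needed with known noise. In particular, Jin's detection boundary $r=\rho^*(s)$ becomes $r=2\rho^*(s)$. For faint targets at the critical number of frames, we find the limit law of the log-likelihood ratio and the best limiting power. A permutation test attains this power.

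Our main result treats an unspecified alternative, assumed only to have a monotone likelihood ratio and $\chi^2$-information at least $h$ per frame. Put $\theta^2=mnh^2/(2n-2)$. If $16\theta^3/(3\log m\,\log\log m)\to\Delta\in(0,\infty)$ as $m\to\infty$, then the maximin power at level $\alpha$ tends to $\Phi(\Delta-z_\alpha)$, however $n$ varies. One rank test attains this limit for every $\Delta$.

**Keywords**: Adaptation, Detection Boundary, Infinitely Divisible Law, Monotone Likelihood Ratio, Multiple Looks, Rank Test.

**AMS subject classifications**: Primary 62G10, 62C20. Secondary 62E20.

# 1 Introduction

Suppose a camera records many very noisy frames. A point target may be present. It is too faint to be seen in one frame, and it jumps to a new random pixel between frames. Jin [13], motivated by speckle astronomy and electron microscopy, determined how many frames are needed to detect it in standard Gaussian noise. His analysis shows that asymptotically nothing is lost by shuffling all the pixels together. The evidence is a slight excess of bright values in the pooled histogram.

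To recognize this excess, one must know the far tail of the noise very accurately. A sensor that produces a spurious bright value once in $n$ pixels would explain it equally well. The same data do not offer a clean calibration sample, since the target may be in every frame. Can the target be detected with no knowledge of the noise law, and at what cost?

One difference between a target and a faulty sensor remains. Two spurious values sometimes fall in the same frame, whereas the target never appears twice. So we look for a *shortage of coincidences* within frames, which is the information that shuffling destroys.

## 1.1 The Multiple-Looks Model with Unknown Noise

We observe $X_j^{(k)}$, where $1\le j\le n$ indexes pixels and $1\le k\le m$ indexes frames. Throughout, $n\ge2$ and $N=mn$. We test

$$H_0:\quad\text{the $N$ observations are i.i.d., with an arbitrary unknown law,}$$

against

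$$H_1(P,Q):\quad\text{in each frame one uniformly chosen pixel has law $Q$, and the others have law $P$.}$$

Under $H_1$ the positions are independent, and given the positions the observations are independent. The Type I error of a test is its supremum over $H_0$. Jin's alternative is

$$P=N(0,1),\qquad Q=N(\mu_n,1),\qquad \mu_n=\sqrt{2s\log n},\qquad 0<s<1.\tag{1.1}$$

Under $H_1(P,Q)$, a single pixel has law $R=(1-1/n)P+Q/n$. Define

$$f=1-\frac{dP}{dR},\qquad \sigma^2=\int f^2\,dR,\qquad h=h(P,Q)=(n-1)\sigma^2 .$$

Then $-1/(n-1)\le f\le1$, $\int f\,dR=0$ and $dQ/dR=1+(n-1)f$. Also $h=1-\int\frac{dP}{dR}\frac{dQ}{dR}\,dR$, so $0\le h\le 1$. We call $h$ the *information per frame*. It is the $\chi^2$-information between the value of a pixel and the indicator that it holds the target. Finally, put

$$\theta^2=m\binom n2\sigma^4=\frac{n}{2(n-1)}\,mh^2.\tag{1.2}$$

We fix $0<\alpha<1$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal cdf.

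## 1.2 Log-likelihood Ratio and Limit Law

The *shuffled model* $R^{\otimes N}$ is a member of $H_0$. Let $L$ be the likelihood ratio of $H_1(P,Q)$ with respect to it. Our first theorem says that this member is asymptotically least favorable.

**Theorem 1.1** *Let $(n,m,P,Q)$ vary so that $h\to0$ and $\theta^2\to\lambda\in(0,\infty)$. Suppose that the law of $f$ under the probability measure $f^2\,dR/\sigma^2$ converges to the law of a variable $B$. Let $B'$ be an independent copy of $B$, and put*

$$\psi(z)=\lambda\,E\,\frac{(1-BB')^z-1+zBB'}{(BB')^2},$$

*where the quotient means $z(z-1)/2$ if $BB'=0$.*

1. *Under $H_1(P,Q)$, $\log L$ converges weakly to the law $\nu$ with characteristic function $e^{\psi(1+\mathrm it)}$.*
2. *The greatest power of a level $\alpha$ test of $H_0$ converges to*
$$\beta(\alpha)=\inf_{c\ge0}\Big\{c\alpha+\int(1-ce^{-x})_+\,\nu(dx)\Big\}.$$
*This limit is attained by the test that rejects for large $L$ and is calibrated by permuting all $N$ pixels.*

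Since $|f|\le 1$, the assumption about $B$ always holds along a subsequence. If $B=0$, then $\nu=N(\lambda/2,\lambda)$ and $\beta(\alpha)=\Phi(\sqrt\lambda-z_\alpha)$.

For (1.1), the critical number of frames with known noise is, as given in [13, Lemma 3.1],

$$m^*=\begin{cases}n^{1-2s},&0<s\le1/3,\\ \sqrt{2\pi}\,\mu_n\,n^{(1-s)^2/(4s)},&1/3<s<1.\end{cases}$$

**Lemma 1.1** *Under (1.1), let $n\to\infty$ and put $w=(1-s)/(2s)$. Then $m^*h\to c_s$ and the limit $B$ exists, as follows.*

| | $s<1/3$ | $s=1/3$ | $s>1/3$ |
|---|---|---|---|
| $c_s$ | $1$ | $1/2$ | $\pi/\sin(\pi w)$ |
| $B$ | $0$ | $0$ | $\mathrm{Beta}(1-w,w)$ |

So Theorem 1.1 applies at $m\sim(m^*)^2$, with $\lambda=c_s^2/2$. For $s\le1/3$ the limit is normal. For $s>1/3$ it is infinitely divisible with *negative* jumps $\log(1-BB')$, each caused by two bright pixels in one frame. The limit laws in [13] have positive jumps, caused by single bright pixels.

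## 1.3 Detection Boundary

The squaring holds for all laws and all frame sizes. Let $\Gamma$ be the infimum, over tests of $H_0$ against $H_1(P,Q)$, of the sum of Type I and Type II errors. Let $m_{\rm unknown}$ be the least $m$ with $\Gamma\le1/4$. Define $m_{\rm known}$ in the same way, with $H_0$ replaced by the single law $P^{\otimes N}$.

**Theorem 1.2** *There is a universal constant $C$ such that, for all $n\ge2$, $m\ge1$ and $P\ne Q$,*

$$1-C\sqrt{mh^2}\le\Gamma\le \frac{C}{mh^2}.$$

*Moreover, up to universal constants,*

$$m_{\rm known}\asymp 1/h,\qquad m_{\rm unknown}\asymp 1/h^2\asymp m_{\rm known}^2 .$$

Take (1.1) with $m=n^r$. By Lemma 1.1, $h=n^{-\rho^*(s)+o(1)}$, where $\rho^*$ is Jin's boundary. Hence $\Gamma\to0$ above the curve

$$r=2\rho^*(s)=\begin{cases}2-4s,&0<s\le1/3,\\ (1-s)^2/(2s),&1/3<s<1,\end{cases}\tag{1.3}$$

and $\Gamma\to1$ below it.

## 1.4 A Rank Test and Optimal Adaptivity

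The tests above are valid for every noise law, but they are tuned to $(P,Q)$. Someone who does not know the noise will not know $(P,Q)$ either.

We now assume only that the observations are real and that brighter pixels are more likely to hold the target. Formally, $dQ/dP$, or equivalently $f$, is nondecreasing. This includes a positive shift of any log-concave noise, and Poisson counts with a raised mean. It also includes both of these seen through an unknown increasing sensor response.

Let $\mathcal M(h)$ be the set of such pairs with $h(P,Q)\ge h$. Let $m\to\infty$, let $n=n_m\ge2$ be arbitrary, and choose $h=h_m$ so that

$$\frac{16\,\theta^3}{3\log m\,\log\log m}\to\Delta\in(0,\infty),\qquad\text{where }\theta^2=\frac{n}{2(n-1)}\,mh^2.\tag{1.4}$$

**Theorem 1.3** *Under (1.4), every sequence of tests with Type I error at most $\alpha+o(1)$ satisfies*

$$\limsup_{m\to\infty}\ \inf_{(P,Q)\in\mathcal M(h)}P_{H_1(P,Q)}\{\text{Reject }H_0\}\le\Phi(\Delta-z_\alpha).$$

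We now describe a test that attains this bound. Put

$$K=\log m,\qquad \ell=K^{1/6},\qquad \delta=1/\lceil(\log K)^{1/3}\rceil .$$

Set aside $m'=\lceil m/K\rceil$ frames for calibration, and let $m''=m-m'$. For each pixel of the other frames, let $p_j^{(k)}$ be the fraction of calibration pixels that are brighter, with ties broken at random. For a score function $g$, the shortage of coincidences is measured by

$$\xi^{(k)}(g)=-\binom n2^{-1/2}\sum_{i<j}g(p_i^{(k)})\,g(p_j^{(k)}).$$

Summing over these $m''$ frames, define

$$Z(g)=\sum_k\frac{\xi^{(k)}(g)}{\sqrt{m''}},\qquad \bar Z(g)=\sum_k\min\Big\{\frac{\xi^{(k)}(g)}{\sqrt{m''}},\frac1K\Big\}.$$

The scores are built from the standardized steps that underlie Higher Criticism [7]:

$$\varphi_y(u)=\frac{1\{u<t_y\}-t_y}{\sqrt{t_y(1-t_y)}},\qquad t_y=\frac{e^y}{n-1+e^y},\qquad y\in\mathbb R .$$

Norms and inner products of scores are those of $L^2(0,1)$. Let

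$$\mathcal Y_0=\{y\in\delta\mathbb Z:|y|\le K/2-\ell\},\qquad \mathcal Y_1=\{y\in\delta\mathbb Z:K/2-2\ell\le|y|\le K/2+1\}.$$

For $i=0,1$, let $g_i$ be $\sum_{y\in\mathcal Y_i}\varphi_y$ scaled to norm one.

A *run* is a set of $\delta^{-2}$ consecutive points of $\delta\mathbb Z$. For $1\le j\le K^{2/3}$, consider the unit-norm functions $\sum_{y\in\mathcal Y_0}c_y\varphi_y$ with $c_y\ge0$ and with $c$ supported on at most $j$ runs. Let $\mathcal G_j$ be a smallest $\delta$-net of this set, consisting of members of the set. Put

$$x_j=\sqrt{2(1+\delta)\log(K^2|\mathcal G_j|)}.$$

The test rejects $H_0$ if

$$Z(g_0)>z_\alpha,\quad\text{or}\quad Z(g_1)>K^{1/12},\quad\text{or}\quad \bar Z(g)>x_j\ \text{ for some $j$ and some } g\in\mathcal G_j.\tag{1.5}$$

It depends only on $m$, $n$, $\alpha$ and the ranks of the data.

**Theorem 1.4** *As $m\to\infty$, the Type I error of the test (1.5) tends to $\alpha$. Under (1.4),*

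$$\lim_{m\to\infty}\ \inf_{(P,Q)\in\mathcal M(h)}P_{H_1(P,Q)}\{\text{Reject }H_0\}=\Phi(\Delta-z_\alpha).$$

The classes $\mathcal M(h)$ are nested, so the power tends to one if the ratio in (1.4) tends to infinity. In particular, the test has full asymptotic power everywhere above the boundary (1.3).

## 1.5 Summary

A specified target in known noise needs about $1/h$ frames. In unknown noise it needs about $1/h^2$. Suppose the alternative is also unknown, subject to a monotone likelihood ratio. Solving (1.4) shows that, as $h\to0$, power $\Phi(\Delta-z_\alpha)$ needs

$$m\sim\frac{2(n-1)}{n}\cdot\frac1{h^2}\Big[\frac{3\Delta}{8}\,\log\frac1h\,\log\log\frac1h\Big]^{2/3}.$$

The exponent $2/3$ has an informal explanation. There are about $K$ nearly independent brightness scales. If the information is spread over $d$ of them, then $Z(g_0)$ has mean of order $\theta d/K$, while a search over sets of scales succeeds once $\theta^2\gtrsim d\log K$. The two methods become effective together when $\theta^3\asymp K\log K$. The constant comes from the least favorable way to spread the information, which gives the $i$-th strongest scale an amplitude proportional to $i^{-1/4}$.

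## 1.6 Organization

Section 2 compares the multiple-looks model with the shuffled model and parametrizes the monotone alternatives. Sections 3–6 prove Theorems 1.1–1.4 in order. Section 7 discusses the assumptions and earlier work. Section 8, an Appendix, proves Lemma 1.1.

# 2 The Shuffled Model, and its Connection to the Multiple-Looks Model

Write $E_0$ for expectation in the shuffled model. Within one frame, write $f_j=f(X_j)$ and $f_S=\prod_{j\in S}f_j$. Then $L=\prod_k\Lambda^{(k)}$, where the likelihood ratio of one frame is

$$\Lambda=\Lambda_f=\frac1n\sum_j\big(1+(n-1)f_j\big)\prod_{i\ne j}(1-f_i)=1-\sum_{|S|\ge2}(-1)^{|S|}(|S|-1)f_S.\tag{2.1}$$

**Lemma 2.1** *We have $0\le\Lambda\le e$. Under $H_1$, two pixels of one frame have joint density $1-f_1f_2$ with respect to $R^{\otimes2}$. If $f$ and $f'$ come from two pairs with the same $R$, then*

$$E_0(\Lambda_f-1)(\Lambda_{f'}-1)=\sum_{q\ge2}(q-1)^2\binom nq\Big(\int ff'\,dR\Big)^q.\tag{2.2}$$

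*In particular, $E_0(\Lambda-1)^2\le Ch^2$. For each integer $p\ge2$,*

$$E_0(1-\Lambda)^p=\binom n2\Big(\int f^p\,dR\Big)^2+O(h^3),\tag{2.3}$$

*with a constant that depends only on $p$.*

**Proof.** Put $b_j=(1+(n-1)f_j)/n\in[0,1]$. Then

$$\Lambda=\Big(\frac n{n-1}\Big)^{n-1}\sum_jb_j\prod_{i\ne j}(1-b_i).$$

The sum is the probability of exactly one success in independent trials, so $0\le\Lambda\le e$. The joint density and (2.2) follow from (2.1), because $f$ has mean zero. The bound $Ch^2$ follows from $n\sigma^2\le2h\le2$.

For (2.3), expand the $p$-th power using (2.1). A product $f_{S_1}\cdots f_{S_p}$ has mean zero unless every index in $\bigcup S_i$ occurs at least twice. If the union has $q$ elements, the mean is therefore at most $\sigma^{2q}$ in absolute value, since $|f|\le1$. The terms with $q=2$ give the main term. The others total at most $\sum_{q\ge3}(2h)^q(q2^q)^p/q!=O(h^3)$. □

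For real observations, let $U=R((X,\infty))+V\,R(\{X\})$, where $V$ is an independent uniform variable that also breaks ties. Under $R$ the variable $U$ is uniform, and $X$ is a nonincreasing function of $U$. So in Theorems 1.3 and 1.4 we may take $R$ uniform on $(0,1)$ and $f$ nonincreasing. For a rank test, $H_0$ is then the case $f=0$.

Call $v=\int\varphi_y\,\pi(dy)$, with $\pi$ a finite positive measure, a *positive combination* of *mass* $\pi(\mathbb R)$.

**Lemma 2.2** *We have $\langle\varphi_y,\varphi_{y'}\rangle=e^{-|y-y'|/2}$. For fixed $h>0$, the monotone pairs correspond exactly to the functions*

$$f_v=\sqrt{\frac h{n-1}}\;v,\qquad v=\int\varphi_y\,\pi(dy),\qquad \pi\ge0,\qquad \int e^{\pm y/2}\,\pi(dy)\le h^{-1/2}.$$

*Such a pair has information $h\|v\|^2$, and $\|f_v\|_\infty\le\sqrt h\int e^{|y|/2}\,\pi(dy)$.*

**Proof.** For $t\le t'$, the two standardized steps have inner product $\sqrt{t(1-t')/((1-t)t')}$. This gives the first claim.

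A bounded nonincreasing $f$ with mean zero equals $\int(1\{u<t\}-t)\,(-df)(t)$ almost everywhere, so it has the stated form. Its extreme values are

$$f_v(0+)=\sqrt h\int e^{-y/2}\,d\pi,\qquad f_v(1-)=-\frac{\sqrt h}{n-1}\int e^{y/2}\,d\pi .$$

So the conditions on $\pi$ say exactly that the densities $1-f_v$ and $1+(n-1)f_v$ are nonnegative. The last two claims follow. □

Thus positive combinations have nonnegative inner products with one another, and the norm of a positive combination is at most its mass.

# 3 Proof of Theorem 1.1

Fix $z=1+\mathrm it$, with $0^z=0$. The function $\Psi(x)=((1-x)^z-1+zx)/x^2$ is continuous on $[1-e,1]$, and

$$E_0\Lambda^z-1=E_0\big[(1-\Lambda)^2\,\Psi(1-\Lambda)\big].$$

Since $mh^3\to0$, (2.3) gives $mE_0(1-\Lambda)^p\to\lambda E(BB')^{p-2}$ for every $p\ge2$. Approximating $\Psi$ uniformly by polynomials, we get $m(E_0\Lambda^z-1)\to\psi(z)$. Hence

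$$E_{H_1}e^{\mathrm it\log L}=(E_0\Lambda^z)^m\to e^{\psi(1+\mathrm it)}.$$

The limit is continuous in $t$, which proves part 1.

For every $c\ge0$, a level $\alpha$ test has power at most

$$c\alpha+E_0(L-c)_+=c\alpha+E_{H_1}(1-c/L)_+ .$$

So its limiting power is at most $\beta(\alpha)$.

Let $\mathcal F$ be the $\sigma$-field of events invariant under all permutations of the $N$ pixels. The permutation test, randomized on its boundary, has level exactly $\alpha$ throughout $H_0$. By the Neyman–Pearson lemma applied conditionally, its power is

$$E_0\inf_{c\ge0}\big\{c\alpha+E_0[(L-c)_+\mid\mathcal F]\big\}.\tag{3.1}$$

The key step is that this conditioning costs nothing.

**Lemma 3.1** *For each $t$, $E_0[L^{1+\mathrm it}\mid\mathcal F]-E_0L^{1+\mathrm it}\to0$ in mean square.*

The conditional expectation in the lemma is the Fourier transform of the random measure $E_0[L\,1\{\log L\in dx\}\mid\mathcal F]$. Its second moment is at most $E_0L^2=O(1)$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the transform converges at $t=0$ and at almost every $t$. By Lévy's continuity theorem, the random measure then converges weakly to $\nu$.

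Hence the expression in braces in (3.1) converges for each $c$. It is 1-Lipschitz in $c$ and at least $c\alpha$, so its infimum converges to $\beta(\alpha)$. Fatou's lemma completes the proof. □

## 3.1 Proof of Lemma 3.1

We use the Hoeffding decomposition $F=\sum_SF_S$ of a function of independent pixels. Norms in this proof are $L^2$ norms under $E_0$. Let $g=\Lambda^z$ and $G=L^z=\prod_kg^{(k)}$. Then $\|g\|\ge1$ and $\|g\|^{2m}=O(1)$.

Write $\Lambda=1+V_0+f_1V_1$, where $V_0$ and $V_1$ do not involve the first pixel. By (2.1),

$$E_0V_1=0,\qquad \|V_0\|^2=O(h^2),\qquad \|V_1\|^2=O(h).$$

On $(0,e]$, the derivative of $x^z$ has modulus $|z|$ and differs from $z$ by at most $C_t|x-1|$. The first fact gives

$$\sum_S|S|\,\|g_S\|^2=nE_0\mathrm{Var}(g\mid X_2,\dots,X_n)\le n|z|^2\sigma^2\|V_1\|^2=O(h^2).$$

By independence of the frames,

$$\sum_S|S|\,\|G_S\|^2=m\|g\|^{2m-2}\sum_S|S|\,\|g_S\|^2=O(1).\tag{3.2}$$

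The second fact and $E_0V_1=0$ give, for $-1/(n-1)\le x\le1$,

$$\big|E_0(1+V_0+xV_1)^z-E_0(1+V_0)^z\big|\le C_t|x|\,E_0\big[|V_1|(|V_0|+|V_1|)\big]=O(|x|h).$$

Hence $\sum_j\|g_{\{j\}}\|^2=O(n\sigma^2h^2)=O(h^3)$. It follows that the components $G_S$ for which $S$ meets some frame in exactly one pixel have total squared norm $O(mh^3)\to0$. We may discard them.

Let $\mathcal C_q$ be the family of remaining sets of size $q\ge1$. In such a set, each pixel shares its frame with another pixel of the set. Applying this to the first pixel of a random $q$-set gives

$$|\mathcal C_q|\Big/\binom Nq\le\frac{(q-1)(n-1)}{N-1}\le\frac qm.$$

For $|S|=q$, the conditional expectation $E_0[G_S\mid\mathcal F]$ is an average of $\binom Nq$ orthogonal terms, each of norm at most $\|G_S\|$. By Cauchy–Schwarz,

$$\Big\|E_0\Big[\sum_{S\in\mathcal C_q}G_S\,\Big|\,\mathcal F\Big]\Big\|^2\le\frac qm\sum_{S\in\mathcal C_q}\|G_S\|^2 .$$

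Different values of $q$ give orthogonal terms. By (3.2), the sum over $q$ is $O(1/m)\to0$. □

# 4 Proof of Theorem 1.2

By Lemma 2.1, the total variation distance between $H_1$ and the shuffled model is at most $\frac12(e^{Cmh^2}-1)^{1/2}$. This gives the lower bound on $\Gamma$.

For the upper bound, let $A^{(k)}=\sum_{i<j}f_if_j$, computed in frame $k$. Reject when both

$$\sum_kA^{(k)}\le-\theta^2/2\qquad\text{and}\qquad\sum_{j,k}f(X_j^{(k)})^2\le2N\sigma^2 .$$

Under $H_1$, Lemma 2.1 shows that the first sum has mean $-\theta^2$ and variance at most $e\theta^2$. It also shows that the values of any one function at two pixels are nonpositively correlated. So the second sum has mean $N\sigma^2$ and variance at most $N\sigma^2$. By Chebyshev's inequality, the Type II error is at most $4e/\theta^2+1/(N\sigma^2)$.

Now take any null law, and let $\mu_1,\mu_2$ be the first two moments of $f$ under it. If $\mu_2>4\sigma^2$, the second condition has probability at most $4/(N\mu_2)\le1/(N\sigma^2)$. If $\mu_2\le4\sigma^2$, we use

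$$EA^{(k)}=\binom n2\mu_1^2,\qquad \mathrm{Var}\,A^{(k)}\le\binom n2(\mu_2^2+2n\mu_2\mu_1^2).$$

The first condition then has probability at most

$$\frac{16\sigma^4+8n\sigma^2\mu_1^2}{m\binom n2(\mu_1^2+\sigma^4/2)^2}\le\frac{64+4n\sigma^2}{\theta^2}\le\frac{72}{\theta^2}.$$

Since $N\sigma^2\ge mh^2$ and $\theta^2\ge mh^2/2$, we get $\Gamma\le C/(mh^2)$. Hence $m_{\rm unknown}\asymp1/h^2$.

With known noise, use the sum of $f$ over all pixels. Its mean is $-N\sigma^2$ under $P^{\otimes N}$ and $0$ under $H_1$. Both variances are at most $2N\sigma^2$, so $C/h$ frames suffice. Conversely,

$$\chi^2(P^{\otimes N}\|R^{\otimes N})=(1+\sigma^2)^N-1\le e^{2mh}-1.$$

So when $mh$ is small, both hypotheses are close to the shuffled model in total variation. Thus $m_{\rm known}\asymp1/h$. □

# 5 Proof of Theorem 1.3

In this section and the next, $h$ and $\theta$ are as in (1.4), and

$$\kappa=\frac{3\theta^2}{2\log K}.$$

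Thus $\theta\asymp(K\log K)^{1/3}$, $\kappa\asymp K^{2/3}(\log K)^{-1/3}$, and

$$\frac{4\theta}{K}\cdot\frac89\,\kappa\to\Delta.\tag{5.1}$$

Call a quantity *negligible* if it is $O(K^{-A})$ for every $A$. We take $R$ uniform and put a prior on $\mathcal M(h)$.

**The prior.** Fix $0<\eta<1$, and put

$$d=\lceil(1+\eta)\kappa\rceil,\qquad \varrho(x)=\sqrt{\eta^2+(1+2\eta)x}-\eta .$$

On $[0,1]$ the function $\varrho$ is concave, with $\varrho(0)=0$, $\varrho(1)=1$, $\varrho(x)\le\sqrt x$ and $1/2\le\varrho'\le2/\eta$. Define $c_i>0$ by

$$c_i^2=\varrho(i/d)-\varrho((i-1)/d),\qquad 1\le i\le d.$$

Let $a=\sum_ic_i$, so that $a\sim\sqrt d\int_0^1\sqrt{\varrho'}$. As $\eta\to0$, the integral tends to $2\sqrt2/3$. By (5.1),

$$4\theta a^2/K\to\Delta_\eta,\qquad\text{where }\Delta_\eta\to\Delta\text{ as }\eta\to0.$$

Let $D=(\log K)^2$ and $K'=K-2\ell-dD\sim K$. In $[-K/2+\ell,K/2-\ell]$, place intervals $I_1,\dots,I_d$ of lengths $K'c_i/a$, separated by gaps of length $D$. All these lengths are $K^{1/3+o(1)}$. Draw $Y_i$ independently and uniformly from $I_i$. For $A\subset\{1,\dots,d\}$ put

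$$v_A=\sum_{i\in A}c_i\varphi_{Y_i},\qquad W_A=\sum_{i\in A}c_i^2\le\varrho(|A|/d)\le\sqrt{|A|/d}.$$

Let $v=v_{\{1,\dots,d\}}$ and $\bar v=\mathbf Ev$, where $\mathbf E$ and $\mathbf P$ refer to the prior.

Let $\mathcal A$ be the set of positive combinations of mass at most $\sqrt K$ that are supported in $|y|\le K/2-\ell$. For large $m$ it contains $0$, $\bar v$ and every $v_A$. For $u\in\mathcal A$,

$$\sqrt h\int e^{|y|/2}\,d\pi\le\sqrt{2\theta K}\,e^{-\ell/2},$$

which is negligible. By Lemma 2.2, $f_u$ defines a monotone pair and $\|f_u\|_\infty$ is negligible. Since $\|v\|^2\ge\sum c_i^2=1$, the prior is supported on $\mathcal M(h)$.

For $u\in\mathcal A$, write $L_u$ for the likelihood ratio of $f_u$, and put $T_u=\sum_k(\Lambda^{(k)}_{f_u}-1)$.

**Lemma 5.1** *Uniformly over $u,u_1,u_2\in\mathcal A$ and $|\gamma|\le2$,*

$$\log E_0\big[L_{u_1}L_{u_2}e^{\gamma T_u}\big]=\theta^2\Big[\langle u_1,u_2\rangle^2+\gamma\langle u,u_1\rangle^2+\gamma\langle u,u_2\rangle^2+\frac{\gamma^2}2\|u\|^4\Big]+o(1).$$

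**Truncation.** Put $\tau=\eta^2/36$ and $\epsilon=\eta\tau/4$. Define the event

$$\mathcal E_v=\{T_{v_A}\le\theta^2(W_A^2+\epsilon)\text{ for all }A\}.$$

Because of the gaps, $\langle v,v_A\rangle$ and $\|v_A\|^2$ equal $W_A$ up to negligible terms. Markov's inequality and Lemma 5.1 with $\gamma=\epsilon$ give

$$E_0[L_v1_{\mathcal E_v^c}]\le2^d\exp\{-\epsilon^2\theta^2/2+o(1)\}\to0\tag{5.2}$$

uniformly in $v$, since $d=o(\theta^2)$. Let $\tilde L=\mathbf E[L_v1_{\mathcal E_v}]$.

**Second moment.** We claim that

$$\limsup E_0\tilde L^2\le e^{\Delta_\eta^2}.\tag{5.3}$$

Let $v'$ be an independent copy of $v$, with locations $Y'_i$. Put

$$\omega=\sum_ic_i^2e^{-|Y_i-Y_i'|/2},\qquad S=\{i:|Y_i-Y_i'|\le D\}.$$

Up to negligible terms, $\langle v,v'\rangle=\langle v_S,v'\rangle=\omega$ and $\omega\le W_S$. Also $\mathbf E\omega\sim\sum_i4c_i^2/|I_i|\sim4a^2/K$. Hence

$$\theta\,\mathbf E\omega\to\Delta_\eta,\qquad \theta\|\bar v\|^2=\theta\,\mathbf E\langle v,v'\rangle\to\Delta_\eta.\tag{5.4}$$

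We have $E_0\tilde L^2\le\mathbf E\,E_0[L_vL_{v'}1_{\mathcal E_v}]$, and we split the right side according to $|S|$.

First suppose $|S|>\tau d$. Bound $1_{\mathcal E_v}$ by $\exp\{\theta^2(W_S^2+\epsilon)-T_{v_S}\}$ and apply Lemma 5.1 with $\gamma=-1$. The terms in $\omega$ cancel, and

$$E_0[L_vL_{v'}1_{\mathcal E_v}]\le\exp\{\theta^2(W_S^2/2+\epsilon)+o(1)\}\le\exp\Big\{\theta^2\Big(\frac{|S|}{2d}+\epsilon\Big)+o(1)\Big\}.$$

The indices belong to $S$ independently, each with probability at most $K^{-1/3+o(1)}$. Moreover $\frac13\log K=\theta^2/(2\kappa)\ge(1+\eta)\theta^2/(2d)$. So, uniformly in $j$,

$$\mathbf P\{|S|=j\}\le\exp\Big\{-(1+\eta)\frac{\theta^2j}{2d}+o(\theta^2)\Big\}.$$

This case therefore contributes at most $d\exp\{\theta^2(\epsilon-\eta\tau/2+o(1))\}\to0$.

Now suppose $|S|\le\tau d$. Then $\omega\le x_0:=3\tau/\eta$ for large $m$. By Lemma 5.1, this case contributes at most

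$$(1+o(1))\,\mathbf E\big[e^{\theta^2\omega^2}1\{\omega\le x_0\}\big].\tag{5.5}$$

The variable $\omega$ is a sum of independent terms in $[0,b]$, where $b=2/(\eta d)$ and $2b\theta^2\le(3/\eta)\log K$. Thus $\mathrm{Var}(\theta\omega)\le b\theta^2\,\mathbf E\omega\to0$, and $\theta\omega\to\Delta_\eta$ in probability.

For $x\ge e^2\mathbf E\omega$, the Chernoff bound gives

$$\mathbf P\{\omega\ge x\}\le\exp\Big\{-\frac xb\log\frac x{e\,\mathbf E\omega}\Big\}.$$

For large $m$, we have $\log(x/(e\mathbf E\omega))\ge2b\theta^2x$ at both ends of $[e^2\mathbf E\omega,x_0]$. At the left end, the two sides are $1$ and $o(1)$. At the right end, they are $(\frac13+o(1))\log K$ and at most $\frac14\log K$. By concavity the inequality holds on the whole interval, so $\mathbf P\{\omega\ge x\}\le e^{-2\theta^2x^2}$ there. The integrand in (5.5) is therefore uniformly integrable, and (5.3) follows.

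**Identification of the limit.** Let $L^\circ=\exp\{T_{\bar v}-\Delta_\eta^2/2\}$. By Lemma 5.1 and (5.4), $T_{\bar v}$ converges to $N(0,\Delta_\eta^2)$ in the shuffled model, and $E_0(L^\circ)^2\to e^{\Delta_\eta^2}$. By Jensen's inequality,

$$\mathbf E\,E_0[L_vL^\circ]=\mathbf E\exp\{\theta^2\langle v,\bar v\rangle^2+o(1)\}\ge e^{\Delta_\eta^2}-o(1).$$

Since $\langle v,\bar v\rangle\le4a^2/K'$, Lemma 5.1 also shows that $E_0[L_v(L^\circ)^2]$ is bounded uniformly in $v$. By Cauchy–Schwarz and (5.2), inserting $1_{\mathcal E_v}$ changes the last display by $o(1)$. So $\liminf E_0[\tilde LL^\circ]\ge e^{\Delta_\eta^2}$.

With (5.3), this gives $E_0(\tilde L-L^\circ)^2\to0$. With (5.2), we get $E_0|\mathbf EL_v-L^\circ|\to0$. By the Neyman–Pearson lemma, a test of asymptotic level $\alpha$ has average power at most $\Phi(\Delta_\eta-z_\alpha)+o(1)$. Now let $\eta\to0$. □

# 6 Proof of Theorem 1.4

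Write $f=f_v$ as in Lemma 2.2. Let $g$ be any score used in (1.5). Call $g$ *interior* if it is $g_0$ or belongs to some $\mathcal G_j$.

**Lemma 6.1** *There is an event, determined by the calibration frames, whose probability tends to one uniformly in $v$. Given any calibration outcome in this event, the following hold for large $m$, uniformly in $v$, $g$ and the outcome.*

1. *$EZ(g)\ge(1-o(1))\,\theta\langle v,g\rangle^2-o(1)$, and $\mathrm{Var}\,Z(g)\le3$.*
2. *If $v=0$, then $E\xi^{(k)}(g)\le0$ and $E\xi^{(k)}(g)^2=1+O(m^{-1/13})$.*
3. *If $g$ is interior, then $P\{\bar Z(g)\ne Z(g)\}\to0$.*
4. *If $\|v\|^2\le2K$, then $Z(g_0)-EZ(g_0)$ converges to $N(0,1)$.*

We argue conditionally on such an outcome.

**The thresholds.** At most $2K/\delta$ runs meet $\mathcal Y_0$. So there are at most $(2eK/(\delta j))^j$ ways to choose up to $j$ of them. Each choice gives a subset of a unit sphere in dimension at most $j\delta^{-2}$. This subset has a $\delta$-net of size at most $(3/\delta)^{j\delta^{-2}}$. By the choice of $\delta$,

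$$\log|\mathcal G_j|\le j\log(K/j)+o(j\log K).$$

For $j\le\kappa$, we have $j\log(K/j)\le j\log(K/\kappa)+\kappa$, and $\log(K/\kappa)\sim\frac13\log K$. Hence

$$x_j\le\theta\big(\sqrt{j/\kappa}+o(1)\big)\qquad\text{uniformly for }j\le\kappa.\tag{6.1}$$

Note that $\kappa\le K^{2/3}$ for large $m$, so these values of $j$ all occur in the test.

**Level.** Let $v=0$. By Lemma 6.1, the first event in (1.5) has probability tending to $\alpha$, and the second has probability tending to $0$.

For the third event we use Bernstein's inequality in the following form [4, Chapter 2]. Suppose independent variables are at most $b$ and their second moments sum to $V$. Then their sum exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2V+2bx/3)\}$.

For $\bar Z(g)$, the mean is nonpositive, $b=1/K$, $V\le1+o(\delta)$ and $bx_j=o(\delta)$. So $P\{\bar Z(g)>x_j\}\le1/(K^2|\mathcal G_j|)$ for $g\in\mathcal G_j$. The third event thus has probability at most $1/K$.

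**Power.** By Theorem 1.3, only a lower bound on the power is needed. Take any sequence $v=\int\varphi_y\,d\pi$ as in Lemma 2.2 with $\|v\|\ge1$. We may pass to subsequences freely.

*Step 1: discretization.* By Lemma 2.2,

$$\pi\{|y|>K/2\}\le2(h\sqrt m)^{-1/2}\le2\theta^{-1/2}\to0.$$

Discard this part of $\pi$, and move the rest to the nearest points of $\delta\mathbb Z$. Call the resulting positive combination $v^\circ$. Rounding changes the kernel $e^{-|y-y'|/2}$ by a factor between $e^{-\delta}$ and $e^{\delta}$. Hence $\|v^\circ\|\ge1-o(1)$, and $\langle v,g\rangle\ge e^{-\delta}\langle v^\circ,g\rangle$ for every score $g$.

Let $a_1$ be the mass of $v^\circ$ on $\mathcal Y_1$. Let $\pi_0$ be the remaining measure, which lives on $|y|<K/2-2\ell$, and let $a_0$ be its mass.

*Step 2: the two averaged scores.* We have $\delta\sum_{y\in\delta\mathbb Z}e^{-|y|/2}\to4$. So the function $\delta\sum_{\mathcal Y_0}\varphi_y$ has squared norm $(4+o(1))K$, and its inner product with $\varphi_y$ is $4+o(1)$ for $|y|<K/2-2\ell$. Likewise, $\delta\sum_{\mathcal Y_1}\varphi_y$ has squared norm $O(\ell)$, and its inner product with $\varphi_y$ is at least $1$ for $y\in\mathcal Y_1$. Therefore, for some $c>0$,

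$$EZ(g_0)\ge(4-o(1))\frac{\theta a_0^2}{K}-o(1),\qquad EZ(g_1)\ge c\,a_1^2K^{1/6}-o(1).\tag{6.2}$$

If $a_1$ stays away from $0$, or if $a_0^2\ge K$, then the power tends to one by Chebyshev's inequality. So assume that $a_1\to0$ and $a_0^2<K$. Then $\|v\|^2\le2K$ for large $m$, and

$$\mathcal I:=\iint e^{-|y-y'|/2}\,d\pi_0\,d\pi_0\ge1-o(1).$$

By (5.1), (6.2) and part 4 of Lemma 6.1, it remains to prove a dichotomy. Either the third event in (1.5) has probability tending to one, or

$$a_0^2\ge(8/9-o(1))\,\kappa.\tag{6.3}$$

*Step 3: cutting into runs.* Partition $\delta\mathbb Z$ into runs, using a uniformly random offset. Two points $y,y'$ are separated with probability at most $\delta|y-y'|$. The expected contribution of separated pairs to $\mathcal I$ is therefore at most

$$\delta\iint|y-y'|\,e^{-|y-y'|/2}\,d\pi_0\,d\pi_0\le4\delta\iint e^{-|y-y'|/4}\,d\pi_0\,d\pi_0\le8\delta\,\mathcal I.$$

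The last step holds because the Fourier transform of $e^{-|y|/4}$ is at most twice that of $e^{-|y|/2}$.

Fix an offset that achieves this bound. Let $u_1,u_2,\dots$ be the parts of $\int\varphi_y\,d\pi_0$ on the different runs, in decreasing order of norm. Then

$$\sum_i\|u_i\|^2\ge1-o(1),\qquad\sum_i\|u_i\|\le a_0.$$

*Step 4: the search.* For $j\le\kappa$, put $S_j=\sum_{i\le j}\|u_i\|^2$ and $u=u_1+\dots+u_j$. Some $g\in\mathcal G_j$ lies within $\delta$ of $u/\|u\|$. Since inner products of positive combinations are nonnegative,

$$\langle v^\circ,g\rangle\ge\langle u,g\rangle\ge(1-\delta)\|u\|\ge(1-\delta)\sqrt{S_j}.$$

Thus $EZ(g)\ge(1-o(1))\theta S_j-o(1)$. Suppose that $\max_{j\le\kappa}(S_j-\sqrt{j/\kappa})$ stays above a positive constant. Then (6.1) and parts 1 and 3 of Lemma 6.1 show that the third event in (1.5) has probability tending to one.

*Step 5: the extremal profile.* In the remaining case there is a sequence $\epsilon\to0$ such that

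$$\sum_i\|u_i\|^2\ge1-\epsilon,\qquad S_j\le\epsilon+\sqrt{j/\kappa}\quad\text{for }j\le\kappa .$$

Let $J=\lfloor(1-2\epsilon)^2\kappa\rfloor$. Let $W_1\ge\dots\ge W_J$ be the sequence whose partial sums are $\epsilon+\sqrt{j/\kappa}$. Its total is at most $1-\epsilon$, and $W_i\ge(4i\kappa)^{-1/2}$.

Trim the sequence $(\|u_i\|^2)$ from its small end until it has the same total as $(W_i)$. The trimmed sequence is majorized by $(W_i)$, padded with zeros. Since the square root is concave,

$$a_0\ge\sum_i\|u_i\|\ge\sum_{i\le J}\sqrt{W_i}\ge\sum_{i\le J}(4i\kappa)^{-1/4}=\Big(\frac{2\sqrt2}3-o(1)\Big)\sqrt\kappa .$$

This is (6.3). □

## 6.1 Proof of Lemma 6.1

Let $N'=nm'$. Fix $y\in\mathcal Y_0\cup\mathcal Y_1$ and write $t=t_y$. Then

$$N't(1-t)\ge m'e^{-|y|}/2\ge\sqrt m/(6K).$$

Almost surely, $p_j^{(k)}<t$ if and only if $U_j^{(k)}<\hat t$, where $\hat t$ is the $\lceil N't\rceil$-th smallest calibration value of $U$. By Lemma 2.1, the number of calibration values below $x$ has mean $N'x$ and variance at most $N'x(1-x)$. By Chebyshev's inequality, with probability $1-O(K^{-2})$,

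$$|\hat t-t|\le K\sqrt{t(1-t)/N'}\le m^{-1/6}\,t(1-t).$$

There are $O(K/\delta)$ values of $y$. So with probability tending to one, this holds for all of them. This is the event in the lemma.

Let $\hat\varphi_y(u)=(1\{u<\hat t\}-t)/\sqrt{t(1-t)}$. On the event,

$$\|\hat\varphi_y-\varphi_y\|\le m^{-1/12},\qquad\Big|\int\hat\varphi_y\Big|\le\frac K{\sqrt{N'}},\qquad\|\hat\varphi_y\|_\infty\le\sqrt n\,e^{|y|/2}.$$

The function $x\mapsto\int_0^xf$ is concave and vanishes at $0$ and $1$. This gives

$$\langle f,\hat\varphi_y\rangle\ge(1-m^{-1/6})\langle f,\varphi_y\rangle\ge0.$$

Each score $g$ has mass $O(\sqrt K)$. To see this, divide the range of $y$ into $O(K)$ unit intervals. The squares of their masses sum to at most $e^{1/2}\|g\|^2$, and Cauchy–Schwarz applies.

Form $\hat g$ from $g$ by replacing each $\varphi_y$ with $\hat\varphi_y$, so that $g(p_j^{(k)})=\hat g(U_j^{(k)})$. With $\bar g=\int\hat g$, we get

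$$\|\hat g\|=1+O(m^{-1/13}),\qquad n\bar g^2=O(K^4/m),\qquad\langle f,\hat g\rangle\ge(1-o(1))\langle f,g\rangle .$$

Write $\xi=\xi^{(k)}(g)$. By Lemma 2.1 and direct expansion,

$$E\xi=\binom n2^{1/2}\big(\langle f,\hat g\rangle^2-\bar g^2\big),\qquad E_0\xi^2=\|\hat g\|^4+2(n-2)\|\hat g\|^2\bar g^2+\binom{n-2}2\bar g^4.$$

Also $\sqrt{m\binom n2}\,\langle f,g\rangle^2=\theta\langle v,g\rangle^2$, and $E\xi^2\le eE_0\xi^2$. Parts 1 and 2 follow.

Now let $g$ be interior, and put $M=\|\hat g\|_\infty/\sqrt n$. Then $M^2=O(K\sqrt m\,e^{-\ell})$. Expand $E_0\xi^4$ over multigraphs with four edges, of which there are finitely many types. A type with vertex degrees $q_1,q_2,\dots$ contributes at most

$$C\prod_in^{1-q_i/2}\Big|\int\hat g^{\,q_i}\Big| .$$

A factor is at most $1$ if $q_i=1$, and at most $2M^{q_i-2}$ otherwise. Since $\sum_i(q_i-2)_+\le4$, for large $m$ we have

$$E_0\xi^4\le C(1+M^4)\le me^{-\ell}.\tag{6.4}$$

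Hence $m''P\{\xi>\sqrt{m''}/K\}=O(K^4e^{-\ell})\to0$, which is part 3.

Finally, if $\|v\|^2\le2K$, then the information of the pair is at most $2Kh$. By Lemma 2.1 and Cauchy–Schwarz,

$$|E\xi^2-E_0\xi^2|=|E_0(\Lambda-1)\xi^2|\le CKh\sqrt m\,e^{-\ell/2}\to0.$$

Also $|E\xi|\le CKh+o(1)\to0$. So $\mathrm{Var}\,\xi\to1$. Lyapunov's condition follows from (6.4) and $\Lambda\le e$. This proves part 4. □

# 7 Discussions

## 7.1 Discussions on the Model

First, adaptation needs some restriction such as monotonicity. Divide $(0,1)$ into many equal cells. Let $Q$ be uniform on a random fraction $1/n$ of them, and let $P$ be uniform on the rest. Then $h=1$. After averaging over the choice of cells, and given that no cell is hit twice, the data have the same law as uniform noise under the same condition. Letting the number of cells grow shows that no number of frames suffices for all such pairs.

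Second, the proof of Theorem 1.3 uses a single null law, and every alternative in it has that law as its marginal. So being told $R$ would not improve the limiting maximin power.

Third, the assumption that the noise is i.i.d. matters. Negatively dependent noise can imitate a target exactly.

Last, the test (1.5) uses only $m^{o(1)}$ scores, but the error terms in our analysis decay very slowly. We make no claim that its tuning is good at moderate $m$.

## 7.2 Relation to Other Work

The model, the number $m^*$ and the boundary $\rho^*$ are due to Jin [13]. The corresponding sparse mixture was studied by Ingster [12] and by Donoho and Jin [7]. Later distribution-free methods draw on other structure. They use symmetry of the noise [3], a prescribed family of anomalous sets [2], or anomalies that stay with the same subjects over repeated measurements [17]. None of these is available here.

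For $n=2$, our problem is the two-sample problem with unordered pairs, also called the colour blind problem; see Hinkley [10] and Davies and Phillips [6]. Dumitrescu and Khmaladze [8] derive statistics that are optimal against a given sequence of local alternatives. For $n=2$, the scale $h\asymp m^{-1/2}$ is the familiar fourth-root rate of that problem. Theorems 1.1 and 1.2 hold for arbitrary $n$, and they cover nearly singular pairs such as (1.1), where non-normal limits arise. We do not know of a published counterpart of Theorems 1.3 and 1.4, even for $n=2$.

One frame is a permutation mixture in the sense of Han and Niles-Weed [9]; see also Liang and Han [16]. Formula (2.1) is a special case of the expansion in [9]. The bound of order $h^2$ on the divergence from the shuffled model is essentially contained in their Theorem 1.2 and Corollary 1.4. Hence so is the impossibility half of our Theorem 1.2. Those papers compare two specified laws. The additions here are tests valid over the whole of $H_0$, the exact limiting power, and the sharp theory of adaptation.

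Several tools are borrowed.

- Combining a sum with a search, and proving optimality by a truncated second moment, follows the work of Butucea and Ingster [5] on submatrices whose entries exceed a common level. Here the amplitudes are free, and the constant comes from optimizing over their profile.
- The kernel $e^{-|y-y'|/2}$ is the classical Ornstein–Uhlenbeck form of the standardized Brownian bridge [1].
- The logarithmic effective dimension of the monotone cone is known in Gaussian mean testing [18].
- Most powerful permutation tests and their large-sample power go back to Lehmann and Stein [15] and Hoeffding [11].

Finally, recognizing a single source by a shortage of coincidences is the principle of photon antibunching [14].

# 8 Appendix

We prove Lemma 1.1. Write $\mu=\mu_n$, $A=e^{\mu X-\mu^2/2}/(n-1)$ and $b=A/(1+A)$. Then

$$|f-b|\le\frac1{n-1},\qquad \int|f|\,dP\le\frac2{n-1},\qquad nf^2\,dR=f\,(dQ-dP).$$

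So $nf^2\,dR$ differs from $b\,dQ$ by $O(1/n)=o(1/m^*)$ in total variation. It suffices to find the total mass of $b\,dQ$ and the law of $b$ under this measure.

Let $s\le1/3$. We have $A\,dQ=\frac{n^{2s}}{n-1}\,dN(2\mu,1)$, and $b\,dQ=(1+A)^{-1}A\,dQ$. Under $N(2\mu,1)$, the variable $\log A$ is normal with mean $(3s-1)\log n+o(1)$ and variance $2s\log n$. Thus $E(1+A)^{-1}$ tends to $1$ if $s<1/3$, and to $1/2$ if $s=1/3$. In both cases $E[b/(1+A)]\to0$. This gives $c_s$, and shows that $B=0$.

Let $s>1/3$, so that $0<w<1$. Under $Q$, the variable $\log A$ is $N(-w_n\mu^2,\mu^2)$, where $w_n\mu^2=w\mu^2+O(1/n)$. Its density is

$$\frac{1+o(1)}{m^*}\exp\Big\{-w_nx-\frac{x^2}{2\mu^2}\Big\},$$

where the $o(1)$ does not depend on $x$. By dominated convergence, the image of $m^*b\,dQ$ under $\log A$ converges to $e^{(1-w)x}(1+e^x)^{-1}dx$. The substitution $b=e^x/(1+e^x)$ turns this into $b^{-w}(1-b)^{w-1}db$. That is $\pi/\sin(\pi w)$ times the $\mathrm{Beta}(1-w,w)$ law. □
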